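# Optimal estimation of the Sobol indices in a linear functional model: the efficiency bound, and the exact minimax risk for Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Sobol indices of a linear model whose inputs are independent Hilbert-valued processes with known distributions. Fort, Klein, Lagnoux and Laurent proved a root-$n$ central limit theorem for a $U$-statistic in this model. Assuming only finite fourth moments, we construct an estimator that reaches the efficiency bound whenever the unknown noise law has finite Fisher information. The $U$-statistic does not reach this bound in general.

For Gaussian inputs and Gaussian noise, we then allow the noise level to depend on $n$ or to vanish. We compute the local asymptotic minimax risk over Sobolev ellipsoids of smoothness above $1/2$, with its exact constant. This is done for the partial variances at any bounded noise level, and for the indices when the noise level tends to zero. A single estimator attains this risk without knowing the noise level, the radius or the smoothness. If there is no noise and the covariance eigenvalues are equivalent to a multiple of $l^{-\delta}$, $\delta>1$, the optimal rate over a ball of slopes is $n^{-(1+\delta)/2}$.

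**Keywords** Sensitivity analysis, Karhunen-Loève expansion, semi-parametric efficiency, exact minimax risk, Pinsker weights.

## Introduction

The Sobol index of an input is the share of the output variance explained by that input alone [25]. Runs of a model are often expensive, so one wants the most accurate estimate of these indices for a given number $n$ of runs. Efficient root-$n$ estimators are known for the pick-freeze design [18] and for i.i.d. samples [9]. Dette and Han [11] reach the nonparametric efficiency bound by cross-fitting, given a sufficiently accurate regression estimate.

Fort, Klein, Lagnoux and Laurent [14] considered functional inputs with known distributions and the model
$$Y=\mu+\sum_{k=1}^p\langle\beta^k,X^k\rangle+\varepsilon. \tag{1}$$
For one input, their Theorem 2 estimates $V=\mathrm{Var}\langle\beta,X\rangle$ at the root-$n$ rate with asymptotic variance $4\mathrm{Var}(Y\langle\beta,X\rangle)$. It requires fourth moments, a uniform bound on the fourth moments of the Karhunen-Loève scores, and eigenvalues $\lambda_l\le Cl^{-\delta}$ with $\delta>1$. Related quadratic functionals of a functional slope are studied in [19]. In sparse regression with a known, well-conditioned covariance, Cai and Guo [6] obtain the smaller variance $4\eta^2V$, where $\eta^2=\mathrm{Var}(\varepsilon)$. This limit is degenerate when $\eta=0$, which is the case of a deterministic code and of all the experiments in [14].

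We improve the theorem of [14] in two ways.

First, we remove the conditions on the scores and on the eigenvalues, and we lower the variance to $4V/\mathcal I\le4\eta^2V$. Here $\mathcal I$ is the Fisher information of the unknown noise law. When $\mathcal I<\infty$, this is the efficiency bound of Model (1).

Second, and this is the main result, we determine the optimal accuracy at all bounded noise levels when the input and the noise are Gaussian. Suppose that $\lambda_l\sim c_0l^{-\delta}$ with $\delta>1$, and that $\beta$ lies in a ball of radius $R$, localized around a slope with $V>0$. The minimax mean squared error for $V$ is then equivalent to
$$\frac{4V}{n}\ \min_{0<x<1/A}\ \frac{\eta^2+c_0R^2(xn)^{-\delta}}{1-Ax},\qquad A=\frac{\delta^2}{(\delta+1)(\delta+2)}.$$
It is attained adaptively. For noiseless models with Brownian inputs, the Sobol indices can therefore be estimated at the rate $n^{-3/2}$ instead of $n^{-1/2}$. To our knowledge, neither this risk nor this rate was known for the problem.

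Several ingredients are borrowed. The first estimator combines the one-step correction of [6] with adaptive estimation in the sense of Bickel [4], the score being fitted by score matching [7, 13]. The second uses the weights and the Gaussian priors of Pinsker [22], and generalized cross-validation [15]. A similar variance estimate appears in the debiasing theory of [3]. Lemma 3 is a deterministic equivalent of the kind known for ridge regression [12, 16], and we prove it by the rank-one method of [24]. For the recovery of the regression function, ellipsoids with random designs are studied in [21, 1], and the passage from noiseless to noisy rates in [8]. The gain of a factor $n^{-1/2}$ over the recovery rate goes back to Bakhvalov's work on randomized integration [2].

Section 1 fixes the notations. Section 2 treats one input: arbitrary laws in Sections 2.1 and 2.2, and Gaussian laws in Sections 2.3 and 2.4. Section 3 derives the results for the Sobol indices and compares them with other estimators. Section 4 gives explicit examples.

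## 1 Setting and notations

We observe $n$ independent copies of $(X^1,\dots,X^p,Y)$ from Model (1). The inputs are independent, centered and square integrable, with values in a separable Hilbert space $\mathbb H$. Their laws are known. The noise is centered, independent of the inputs, and has variance $\eta^2<\infty$. The intercept, the slopes $\beta^k\in\mathbb H$ and the noise law are unknown. We set
$$V^k=\mathrm{Var}(\mathbb E(Y|X^k)),\qquad V=\sum_kV^k,\qquad S^k=\frac{V^k}{V+\eta^2}.$$

The vector $X=(X^1,\dots,X^p)$ has a block diagonal covariance operator. We merge the $p$ Karhunen-Loève expansions into $X=\sum_l\sqrt{\lambda_l}\,\xi_l\varphi_l$, with $\lambda_1\ge\lambda_2\ge\dots>0$. The scores $\xi_l$ are centered and orthonormal. Let $J_k$ be the set of ranks $l$ that come from $X^k$. With $\beta=(\beta^1,\dots,\beta^p)$ and $\theta_l=\sqrt{\lambda_l}\langle\beta,\varphi_l\rangle$, the model reads
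$$Y=\mu+\langle\beta,X\rangle+\varepsilon=\mu+\sum_l\theta_l\xi_l+\varepsilon. \tag{2}$$
For a bounded sequence $c$, define
$$V_c=\sum_lc_l\theta_l^2,\qquad F_c(X)=\sum_lc_l\theta_l\xi_l.$$
The choice $c=1$ gives $V$, and $c=\mathbf 1_{J_k}$ gives $V^k$. It is therefore enough to estimate $V_c$ in the one-input model (2).

We write $L=\lceil\log n\rceil$ and $\mathbb B_j=\sum_{l>j}\theta_l^2$. Throughout, $n$ is large and $C$ is a constant that may change from line to line.

## 2 Simple functional linear regression model

### 2.1 Central limit theorem

Define $\mathcal I\in(0,\infty]$ by
$$1/\mathcal I=\inf\{\mathbb E\psi(\varepsilon)^2:\ \psi\in C_c^\infty(\mathbb R),\ \mathbb E\psi'(\varepsilon)=1\}.$$
By Huber's theorem [17], $\mathcal I<\infty$ if and only if $\varepsilon$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and $\mathcal I$ then equals this integral. Put $\psi_*=-f'/(\mathcal If)$ in that case, and $\psi_*=0$ otherwise. In both cases, for bounded $\psi$ with a bounded derivative,
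$$\mathbb E\psi_*(\varepsilon)^2=1/\mathcal I,\qquad \mathbb E[\psi(\varepsilon)\psi_*(\varepsilon)]=\mathbb E\psi'(\varepsilon)/\mathcal I. \tag{3}$$

Assume $\mathbb E\|X\|^4<\infty$. Let $\bar X=(1,X)$, $\mathbf b=(\mu,\beta)$, $\Gamma=\mathbb E(\bar X\otimes\bar X)$ and
$$\omega(t)=\mathbb E\big[t^2\langle\bar X,(\Gamma+t)^{-1}\bar X\rangle^2\big].$$
The function $\omega$ is known and nondecreasing. By dominated convergence, $\omega(t)\to0$ as $t\to0$. Set
$$\Lambda=\min\{L,\ \omega(n^{-1/2})^{-1/12}\},\qquad\kappa=\Lambda^{-3}n^{-1/2}.$$
Then $\Lambda\to\infty$ and $\omega(\kappa)\le\Lambda^{-12}$.

Split the sample into three blocks of sizes $n/3+O(1)$, with empirical means $P_1,P_2,P_3$.

1. Compute the ridge estimate $\tilde{\mathbf b}=(P_1(\bar X\otimes\bar X)+\kappa)^{-1}P_1(Y\bar X)$. Let $\tilde\theta$ be the corresponding estimate of $\theta$, and let $e=Y-\langle\tilde{\mathbf b},\bar X\rangle$.
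2. Let $\Psi$ be the set of $C^1$ functions such that $|\psi|\le\Lambda$, $|\psi'|\le\Lambda$ and $\psi'$ is $\Lambda$-Lipschitz. Let $\tilde\psi$ minimize $P_2\psi(e)^2$ over $\psi\in\Psi$ subject to $P_2\psi'(e)=1$. Take $\tilde\psi=0$ if the constraint cannot be met.
3. Let $H=\sum_lc_l\tilde\theta_l\xi_l$. Clip $H$ to $[-\Lambda,\Lambda]$, center the result under the known law of $X$, and call it $\bar H$. Form
$$\sum_lc_l\tilde\theta_l^2+2P_3W\quad\text{and}\quad P_3e^2,\qquad\text{where } W=(H-\bar H)e+\bar H\tilde\psi(e).$$

Average these two statistics over the three cyclic permutations of the blocks, with weights proportional to the size of the last block. This defines $\tilde V_c$ and $\tilde\eta^2$.

**Theorem 1.** *Assume $\mathbb E\|X\|^4<\infty$. For every slope $\beta$ and every bounded $c$,*
$$\tilde V_c-V_c=\frac2n\sum_{i=1}^nF_c(X_i)\psi_*(\varepsilon_i)+o_{\mathbb P}(n^{-1/2}),\qquad\tilde\eta^2=\frac1n\sum_{i=1}^n\varepsilon_i^2+o_{\mathbb P}(n^{-1/2}).$$
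*In particular, $\sqrt n(\tilde V-V)\xrightarrow{\mathcal L}\mathcal N(0,4V/\mathcal I)$.*

**Comments:**

1. With $F=\langle\beta,X\rangle$, the variance in [14, Theorem 2] equals $4\eta^2V+4\mathrm{Var}(\mu F+F^2)$. Since $1/\mathcal I\le\eta^2$, it is never smaller than ours. For a Gaussian input, the difference is at least $8V^2$.
2. If $\mathcal I=\infty$, for instance if $\eta=0$, the error is $o_{\mathbb P}(n^{-1/2})$.

*Proof.* It suffices to treat one ordering of the blocks. Let $D=\langle\mathbf b-\tilde{\mathbf b},\bar X\rangle$, so that $e=\varepsilon+D$. Write $\mathbb E'$ and $\|\cdot\|_q$ for the expectation and the $L^q$ norm over a new observation, given the first two blocks.

**a) The ridge estimate.** Let $\Gamma_\kappa=\Gamma+\kappa$ and $\hat\Gamma=P_1(\bar X\otimes\bar X)$. We have
$$(\hat\Gamma+\kappa)(\tilde{\mathbf b}-\mathbf b)=P_1(\varepsilon\bar X)-\kappa\mathbf b,$$
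together with the bounds
$$\mathbb E\|\Gamma_\kappa^{-1/2}(\hat\Gamma-\Gamma)\Gamma_\kappa^{-1/2}\|_{HS}^2\le\frac{C\omega(\kappa)}{n\kappa^2}\le C\Lambda^{-6},$$
$$\mathbb E\|\Gamma_\kappa^{-1/2}P_1(\varepsilon\bar X)\|^2\le\frac{C\sqrt{\omega(\kappa)}}{n\kappa}\le C\kappa,\qquad\|\kappa\Gamma_\kappa^{-1/2}\mathbf b\|^2\le\kappa\|\mathbf b\|^2.$$
Hence $\|\Gamma_\kappa^{1/2}(\tilde{\mathbf b}-\mathbf b)\|^2=O_{\mathbb P}(\kappa)$, which gives
$$\|\tilde\theta-\theta\|^2\le\mathbb E'D^2=O_{\mathbb P}(\kappa),\qquad\|\tilde{\mathbf b}\|=O_{\mathbb P}(1). \tag{4}$$
It follows that $P_3e^2-P_3\varepsilon^2=O_{\mathbb P}(\sqrt{\kappa/n}+\kappa)$. This proves the claim on $\tilde\eta^2$.

**b) The score.** The $L^1$ Wasserstein distance between the law of $\varepsilon$ and its empirical version on the second block has expectation at most
$$C\int\min\{\bar F(x),\sqrt{\bar F(x)/n}\}\,dx=O(L/\sqrt n),\qquad\bar F(x)=\mathbb P(|\varepsilon|\ge|x|).$$
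Replacing $\varepsilon$ by $e$ adds at most $P_2|D|=O_{\mathbb P}(\sqrt\kappa)$. Therefore, uniformly over $\Psi$,
$$P_2\psi'(e)-\mathbb E\psi'(\varepsilon)=O_{\mathbb P}(\Lambda\sqrt\kappa),\qquad P_2\psi(e)^2-\mathbb E\psi(\varepsilon)^2=O_{\mathbb P}(\Lambda^2\sqrt\kappa).$$
If $\psi\in C_c^\infty$ satisfies $\mathbb E\psi'(\varepsilon)=1$, then $\psi/P_2\psi'(e)$ is feasible with probability tending to one. Thus
$$\mathbb E'\tilde\psi'(\varepsilon)=1+O_{\mathbb P}(\Lambda\sqrt\kappa),\qquad\mathbb E'\tilde\psi(\varepsilon)^2\le1/\mathcal I+o_{\mathbb P}(1). \tag{5}$$
Expanding the square and using (3), we get $\|\tilde\psi(\varepsilon)-\psi_*(\varepsilon)\|_2=o_{\mathbb P}(1)$.

**c) Bias term.** We have $\mathbb E'\bar H=0$, $|\bar H|\le2\Lambda$ and $\|\bar H\|_2=O_{\mathbb P}(1)$. Since $\varepsilon$ is independent of $X$, Taylor's formula, (4) and (5) yield
$$\mathbb E'W=\mathbb E'[(H-\bar H)D]+\mathbb E'[\bar HD]\,\mathbb E'\tilde\psi'(\varepsilon)+O(\Lambda^2\mathbb E'D^2)=\mathbb E'[HD]+O_{\mathbb P}(\Lambda^2\kappa).$$
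Moreover,
$$\sum_lc_l\tilde\theta_l^2+2\mathbb E'[HD]=V_c-\sum_lc_l(\tilde\theta_l-\theta_l)^2.$$
The conditional bias is thus $O_{\mathbb P}(\Lambda^2\kappa)=o_{\mathbb P}(n^{-1/2})$.

**d) Random term.** Write
$$W-F_c\psi_*(\varepsilon)=(H-\bar H)(\varepsilon+D)+\bar H\,[\tilde\psi(e)-\tilde\psi(\varepsilon)]+[\bar H\tilde\psi(\varepsilon)-F_c\psi_*(\varepsilon)].$$
By (4), $|H|+|D|\le O_{\mathbb P}(1)\|\bar X\|$. Hence $\|D\|_4=O_{\mathbb P}(1)$ and
$$\|H-\bar H\|_4\le2\|H\mathbf 1_{|H|>\Lambda}\|_4=o_{\mathbb P}(1).$$
So the first term tends to zero in $L^2$. The second has norm at most $2\Lambda^2\|D\|_2=o_{\mathbb P}(1)$. The third tends to zero by independence, by b), and because $\|\bar H-F_c\|_2=o_{\mathbb P}(1)$. Chebyshev's inequality now gives
$$(P_3-\mathbb E')W=P_3[F_c\psi_*(\varepsilon)]+o_{\mathbb P}(n^{-1/2}).$$
Together with c), this proves the theorem. □

### 2.2 Asymptotic efficiency

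**Proposition 2.** *Assume $\mathbb E\|X\|^4<\infty$, $\mathbb E\varepsilon^4<\infty$ and $\mathcal I<\infty$. Then any finite family of estimators $\tilde V_c$, together with $\tilde\eta^2$, is regular and asymptotically efficient in Model (2).*

*Proof.* Replace $\beta$ by $\beta+t\beta'$, and the density $f(\cdot-\mu)$ of $\mu+\varepsilon$ by $[f(1+tr)](\cdot-\mu)$. Here $r$ is a bounded $C^1$ function with a bounded derivative and $\mathbb Er(\varepsilon)=0$. These paths are differentiable in quadratic mean, with scores
$$\mathcal I\langle\beta',X\rangle\psi_*(\varepsilon)+r(\varepsilon).$$
The derivatives of $V_c$ and $\eta^2$ along such a path are $2\mathbb E[F_c\langle\beta',X\rangle]$ and $\mathbb E[\varepsilon^2r(\varepsilon)]$. By (3), these are the inner products of the score with $2F_c\psi_*(\varepsilon)$ and with $\varepsilon^2-\eta^2$.

Both functions lie in the closure of the linear space of scores, so they are the efficient influence functions. An estimator that is asymptotically linear in the efficient influence function is regular and efficient [26, Lemma 25.23]. Theorem 1 concludes. □

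In particular, the efficiency stated in [14, Proposition 2.1] does not hold in Model (2) in general; see also Section 3.2. The argument given there uses the efficiency of empirical means, which is a property of the unrestricted model.

### 2.3 Central limit theorem for a Gaussian input at any noise level

In Sections 2.3 and 2.4, $X$ is Gaussian with infinitely many positive eigenvalues, and $\varepsilon\sim\mathcal N(0,\eta^2)$ with $\eta\ge0$. Both $\eta$ and $\theta$ may depend on $n$, and we allow any $\theta\in\ell^2$ in (2).

Multiply the data by an $(n-1)\times n$ matrix whose rows are orthonormal and orthogonal to the constants. This gives the same model with $\mu=0$ and $n-1$ observations. We therefore take $\mu=0$ and write $n$ for $n-1$, which affects none of the asymptotic statements.

Let $\mathbf Y\in\mathbb R^n$ be the vector of outputs, and let $z_l\in\mathbb R^n$ contain the $n$ values of the score $\xi_l$. The $z_l$ are independent standard Gaussian vectors. Put $m=\lfloor n/L^2\rfloor$ and $Z=(z_1,\dots,z_m)$.

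Let $\mathcal A$ be the family of weight sequences
$$a_l=(1-(l/N)^s)_+\quad(l>m),\qquad s,\ N/n\in\{1/L,2/L,\dots,L\},$$
that satisfy $\rho:=n-\sum_la_l\ge n/L$. For $a\in\mathcal A$, set $t_l=a_l/(1-a_l)$ and
$$M=\Big(\rho\,\mathrm{Id}+\sum_lt_lz_lz_l^T\Big)^{-1}. \tag{6}$$
Define
$$\hat\theta(a)=(Z^TMZ)^{-1}Z^TM\mathbf Y,\qquad\hat v(a)=\|M(\mathbf Y-Z\hat\theta(a))\|^2.$$
Let $\hat a$ minimize $\hat v(a)$, ties being broken in a fixed order, and put $\hat\theta=\hat\theta(\hat a)$ and $\hat v=\hat v(\hat a)$. The estimator is
$$\hat V_c=\sum_{l\le\hat m}c_l\hat\theta_l^2,\qquad\hat m=\min\big\{m,\ \lceil(L\sqrt{\hat v})^{-1}\rceil\big\}.$$
By convention, $\hat m=m$ if $\hat v=0$, and $\hat V_c=0$ if $\|\hat\theta\|^2>n$. The accuracy of $\hat V_c$ is governed by
$$v_n^*=\min_{a\in\mathcal A}v(a),\qquad v(a)=\frac{\eta^2+\sum_{l>m}(1-a_l)^2\theta_l^2}{n-\sum_{l>m}a_l^2}.$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$. On such events, $o(\cdot)$ and $O(\cdot)$ denote deterministic bounds. We use two standard inequalities. If $z$ is standard Gaussian and $B$ is positive semidefinite, then [20, Lemma 1]
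$$\mathbb P\big(|z^TBz-\mathrm{tr}B|>2\|B\|_{HS}\sqrt x+2\|B\|x\big)\le2e^{-x}. \tag{7}$$
For independent random signs $\sigma_l$ and any matrix $B$, the Hanson-Wright inequality [23] gives, w.o.p.,
$$\Big|\sum_{l\ne j}\sigma_l\sigma_jB_{lj}\Big|\le L^2\|B\|_{HS}. \tag{8}$$

**Lemma 3.** *Let $(z_l)$ be independent standard Gaussian vectors in $\mathbb R^n$. Let $a_l\in[0,1)$ be weights, at most $n^2$ of them nonzero, with $\rho=n-\sum a_l\ge n/L$. Define $M$ by (6), and let $\zeta=\sum_l\theta_lz_l$ with $\theta\in\ell^2$. Then w.o.p., uniformly in $a$ and $\theta$,*
$$\mathrm{tr}M=1+o(1),\qquad\|M\zeta\|^2=(1+o(1))\frac{\sum_l(1-a_l)^2\theta_l^2}{n-\sum_la_l^2}.$$

*Proof.* Merging the terms of $\zeta$ with $a_l=0$ into one, we may assume that there are at most $n^2+1$ indices. Let $M_l$ be defined as $M$ with the term $t_lz_lz_l^T$ removed, and $M_{lj}$ with two terms removed. All these matrices have norm at most $1/\rho\le L/n$. Put $q_l=z_l^TM_lz_l$ and $r_l=z_l^TM_l^2z_l$. The Sherman-Morrison formula gives
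$$Mz_l=\frac{M_lz_l}{1+t_lq_l}.$$
By interlacing, $|\mathrm{tr}M_l^i-\mathrm{tr}M^i|\le\rho^{-i}$ for $i=1,2$. Applying (7) with $x=L^2$, we get w.o.p., for all $l$,
$$|q_l-\mathrm{tr}M|\le e_n:=CL^2n^{-1/2},\qquad|r_l-\mathrm{tr}M^2|\le CL^3n^{-3/2}.$$

**a) Traces.** The identity $\mathrm{tr}(M^{-1}M)=n$ reads
$$n=\rho\,\mathrm{tr}M+\sum_l\frac{t_lq_l}{1+t_lq_l}.$$
The right side increases with $\mathrm{tr}M$ and with each $q_l$, and it equals $n$ when all of them equal $1$. They cannot all be above $1$, nor all below $1$. Hence $|\mathrm{tr}M-1|\le e_n$, and $1+t_lq_l=(1+o(1))/(1-a_l)$.

Since $\mathrm{tr}M^2\ge(\mathrm{tr}M)^2/n$, we also have $r_l=(1+o(1))\mathrm{tr}M^2$. Therefore
$$\mathrm{tr}M=\rho\,\mathrm{tr}M^2+\sum_l\frac{t_lr_l}{(1+t_lq_l)^2}=(1+o(1))\Big(n-\sum_la_l^2\Big)\mathrm{tr}M^2.$$
It follows that
$$\|Mz_l\|^2=(1+o(1))\frac{(1-a_l)^2}{n-\sum_ja_j^2}. \tag{9}$$

**b) Cross terms.** For $j\ne l$, let $y=M_lz_j$, which is independent of $z_l$. Sherman-Morrison gives
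$$(1+t_lq_l)\langle Mz_l,Mz_j\rangle=z_l^TM_ly-\frac{t_lr_l}{1+t_lq_l}\,z_l^Ty.$$
Since $r_l\le q_l/\rho$, the right side is w.o.p. at most $2L\|y\|/\rho$ in absolute value. Next, $y=M_{lj}z_j/(1+t_jz_j^TM_{lj}z_j)$ and $M_{lj}\succeq M_j$, so
$$\|y\|\le\frac{\|z_j\|}{\rho(1+t_jq_j)}.$$
Thus, w.o.p.,
$$|\langle Mz_l,Mz_j\rangle|\le C(1-a_l)(1-a_j)L^3n^{-3/2}.$$
Multiplying the $z_l$ by independent signs changes neither their joint law nor $M$. By (8), the cross terms of $\|M\zeta\|^2$ therefore sum w.o.p. to $O(L^5n^{-3/2})\sum_l(1-a_l)^2\theta_l^2$. This is negligible compared with the diagonal terms, which are given by (9). □

**Theorem 4.** *In this Gaussian setting, assume that for fixed $C_0$ and $\alpha>1$,*
$$\eta\le C_0,\qquad\mathbb B_j\le C_0(1+j)^{-\alpha}\quad(j\ge0). \tag{10}$$
*On an enlarged probability space, there exist a standard Gaussian vector $G\in\mathbb R^m$ and an event $\Omega_n$ of overwhelming probability with the following properties. On $\Omega_n$, we have $\hat v=(1+o(1))v_n^*$ and $\hat V=V+o(1)$. For every bounded $c$,*
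$$\hat V_c-V_c=2\sqrt{v_n^*}\sum_{l\le m}c_l\theta_lG_l+R_n,\qquad\|R_n\mathbf 1_{\Omega_n}\|_{L^2}\le\|c\|_\infty\big(o(\sqrt{v_n^*})+\mathbb B_m\big). \tag{11}$$
*In particular, if $\theta\ne0$ is fixed, $v_n^*>0$ and $\mathbb B_m^2/v_n^*\to0$, then*
$$\frac{\hat V-V}{2\sqrt{\hat V\hat v}}\xrightarrow{\mathcal L}\mathcal N(0,1).$$

**Comments:**

1. For a fixed slope, (10) holds with $\alpha=\delta$ under the assumption $\lambda_l\le Cl^{-\delta}$ of [14].
2. If $\eta>0$ is fixed, the choice $N=n/L$ shows that $v_n^*\sim\eta^2/n$, and the condition $\mathbb B_m^2/v_n^*\to0$ holds.
3. If $\mathbb B_j\asymp j^{-\alpha}$, then $v_n^*\asymp(\eta^2+n^{-\alpha})/n$, so the condition holds at every bounded noise level, including zero. For the lower bound, note that every $a\in\mathcal A$ satisfies $a_l\le1/2$ for $l\ge3n$. For the upper bound, take $N\approx n/2$ and an integer $s>\alpha/2$, and sum over dyadic blocks.

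*Proof.* Write $\mathbf Y=Z\theta_{\le m}+\zeta$, and let
$$\Delta(a)=\hat\theta(a)-\theta_{\le m}=(Z^TMZ)^{-1}Z^TM\zeta,\qquad\Delta=\Delta(\hat a).$$
The matrix $Z$ is independent of $\zeta$ and of all the matrices $M$. The choice $N=n/L$ shows that $v_n^*\le C/n$.

**a) Size of the error.** Treat the noise as one more column, with coefficient $\eta$ and weight $0$. Since $|\mathcal A|\le L^4$, Lemma 3 gives w.o.p., for all $a\in\mathcal A$,
$$\mathrm{tr}M=1+o(1),\qquad\|M\zeta\|^2=(1+o(1))v(a).$$
Apply (7) with $x=3m$ to the vectors $Zu$, where $u$ runs over a $1/4$-net of the unit sphere of $\mathbb R^m$ with at most $9^m$ points. As $m\|M\|\le1/L$, we obtain $\|Z^TMZ-\mathrm{Id}\|=o(1)$ w.o.p.

Given $(M,\zeta)$, the variable $\|Z^TM\zeta\|^2$ is distributed as $\|M\zeta\|^2\chi_m^2$. Hence, w.o.p.,
$$\|\Delta(a)\|^2=(1+o(1))\,m\,v(a),\qquad\|MZ\Delta(a)\|^2\le\|M\|\,\|Z^TMZ\|\,\|\Delta(a)\|^2=o(v(a)).$$
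Since $\hat v(a)=\|M\zeta-MZ\Delta(a)\|^2$, we get $\hat v(a)=(1+o(1))v(a)$ for all $a$. Consequently, w.o.p.,
$$\hat v=(1+o(1))v_n^*,\qquad\|\Delta\|^2=(1+o(1))\,m\,v_n^*. \tag{12}$$

**b) Direction of the error.** Let $O$ be an orthogonal $m\times m$ matrix. Replace $Z$ by $ZO$, keeping $\zeta$ and the matrices $M$ fixed. This preserves the joint law and turns $\Delta(a)$ into $O^T\Delta(a)$. It leaves every $\hat v(a)$ unchanged, and hence $\hat a$ as well.

So, despite the selection of $\hat a$, the direction of $\Delta$ is exactly uniform given $(\hat v,\|\Delta\|)$. We may write $\Delta=\|\Delta\|G/\|G\|$, with $G$ standard Gaussian and independent of $(\hat v,\|\Delta\|)$. Let $\Omega_n$ be the event on which (12) holds and $|\|G\|^2/m-1|\le1/L$. On $\Omega_n$,
$$\Delta=(1+o(1))\sqrt{v_n^*}\,G,$$
where the factor $1+o(1)$ is a scalar.

**c) Expansion.** On $\Omega_n$ we have $\|\Delta\|=o(1)$ and $\hat m\ge\min\{m,\sqrt n/(CL)\}$. Thus $\|\hat\theta\|^2\le n$ and $\hat V=V+o(1)$ there, and
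$$\hat V_c-V_c=2\sum_{l\le\hat m}c_l\theta_l\Delta_l+\sum_{l\le\hat m}c_l\Delta_l^2-\sum_{l>\hat m}c_l\theta_l^2.$$
Assume $\|c\|_\infty\le1$, and condition on $\hat v$, which determines $\hat m$ and is independent of $G$. We bound $L^2$ norms on $\Omega_n$.

- The first term differs from the leading term of (11) by at most $\sqrt{v_n^*}\,(o(1)+2\sqrt{\mathbb B_{\hat m}})=o(\sqrt{v_n^*})$.
- The second is at most $C\hat mv_n^*\le C\sqrt{v_n^*}/L$.
- The third is at most $\mathbb B_{\hat m}\le\mathbb B_m+C(L\sqrt{v_n^*})^\alpha=\mathbb B_m+o(\sqrt{v_n^*})$, because $\alpha>1$ and $v_n^*\le C/n$.

This proves (11). The last assertion follows from Slutsky's lemma. □

### 2.4 Exact minimax risk

Let $\nu_l>0$ satisfy $\nu_l\sim Ql^{-\alpha}$, with $Q>0$ and $\alpha>1$. Fix $\theta^0$ with $\sum_l(\theta_l^0)^2/\nu_l<\infty$, and define
$$\Theta_n=\Big\{\theta^0+h:\ \sum_lh_l^2/\nu_l\le1,\ \ \|h\|\le1/\log n\Big\}.$$
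The choice $\nu_l=R^2\lambda_l$ corresponds to the ball $\|\beta-\beta^0\|\le R$. The second constraint localizes the problem at $\theta^0$. Put
$$A_1=\frac{\alpha}{\alpha+2},\qquad A_2=\frac{\alpha^2}{(\alpha+1)(\alpha+2)},\qquad v_n=\min_{0<x<1/A_2}\frac{\eta^2+Q(xn)^{-\alpha}}{n(1-A_2x)}.$$

**Theorem 5.** *In the Gaussian setting of Section 2.3, let $\eta=\eta_n\ge0$ be any bounded sequence. Let $c$ be bounded, with $\sum_lc_l^2(\theta_l^0)^2>0$. Then*
$$\sup_{\theta\in\Theta_n}\mathbb E(\hat V_c-V_c)^2\ \sim\ \inf_{\hat T}\sup_{\theta\in\Theta_n}\mathbb E(\hat T-V_c)^2\ \sim\ 4v_n\sum_lc_l^2(\theta_l^0)^2.$$
*The infimum is over all estimators, including those that use $\mu$, $\eta$, $\nu$ and $\theta^0$.*

**Comments:**

1. We always have $v_n\asymp(\eta^2+n^{-\alpha})/n$. If $\eta^2n^\alpha\to\infty$, then $v_n\sim\eta^2/n$. If $\eta^2n^\alpha\to0$, and in particular without noise,
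$$v_n\sim Q(\alpha+1)\Big(\frac{\alpha}{\alpha+2}\Big)^\alpha n^{-\alpha-1}. \tag{13}$$
2. Suppose that $\eta=0$ and $\lambda_l\le Cl^{-\delta}$ with $\delta>1$, and fix a slope with $V>0$. Taking $\theta^0=\theta$, $\alpha=\delta$ and $Q$ arbitrarily small gives $\mathbb E(\hat V-V)^2=o(n^{-1-\delta})$.

*Proof.* **a) The variational problem.** Write $b_n=\eta^2n^\alpha$. Then $v_n=n^{-\alpha-1}w(b_n,Q)$, where
$$w(b,Q)=\min_{0<x<1/A_2}\frac{b+Qx^{-\alpha}}{1-A_2x}.$$
At a minimizer, $\alpha Qx^{-\alpha-1}=A_2w$. Since $A_2/\alpha=A_1-A_2$, this gives
$$Q=(A_1-A_2)\,w\,x^{\alpha+1},\qquad b=w\,(1-A_1x). \tag{14}$$
Thus $x\le1/A_1$, with equality when $b=0$. It follows that $w$ is $(\alpha+1)$-Lipschitz in $b$, and (13) holds. Also, $w(b,Q)/b\to1$ as $b\to\infty$.

The constants $A_1$ and $A_2$ are the integrals over $[0,1]$ of $1-y^{\alpha/2}$ and of its square. Passing to subsequences, we assume that $b_n\to b\in[0,\infty]$.

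**b) Upper bound.** Take any sequence $\theta\in\Theta_n$. It satisfies (10), and $\sum_{l>m}\theta_l^2/\nu_l\le1+o(1)$. Fix $x\in(0,1/A_1)$, and consider the weights with $s=\lfloor\alpha L/2\rfloor/L$ and $N=n\lfloor xL\rfloor/L$. They satisfy
$$\frac1n\sum_la_l\to A_1x<1,\qquad\frac1n\sum_la_l^2\to A_2x,$$
so they belong to $\mathcal A$ for large $n$. Since $0\le\alpha-2s\le2/L$ and $(N/m)^{2/L}\to1$,
$$\sup_{l>m}\nu_l(1-a_l)^2\le(1+o(1))\,QN^{-\alpha}.$$
Therefore
$$v_n^*\le(1+o(1))\frac{\eta^2+Q(xn)^{-\alpha}}{n(1-A_2x)}.$$
Let $x$ increase to the minimizer if $b<\infty$, and let $x\to0$ if $b=\infty$. We obtain $v_n^*\le(1+o(1))v_n$.

Next, $\mathbb B_m=O(m^{-\alpha})=o(\sqrt{v_n})$, because $\alpha>1$. Outside $\Omega_n$, we have $|\hat V_c-V_c|\le Cn$. The upper bound now follows from (11).

**c) Lower bound.** We prove a more general claim, which is used again in Section 3. Let $T_n$ be functionals of $\theta$ such that, for $\|h\|\le1/C$,
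$$|T_n(\theta^0+h)-T_n(\theta^0)-\langle g_n,h\rangle|\le C\|h\|^2,$$
where $\sum_lg_{n,l}^2/\nu_l\le C$ and $\|g_n\|\ge1/C$. We claim that
$$\inf_{\hat T}\sup_{\Theta_n}\mathbb E(\hat T-T_n)^2\ge(1+o(1))\|g_n\|^2v_n. \tag{15}$$
The theorem is the case $g_{n,l}=2c_l\theta_l^0$. Fix $Q'\in(0,Q)$ and $C_1>0$, and assume first that $b<\infty$.

*The prior.* Let $x$ and $w'$ be the minimizer and the minimum for $(b,Q')$. Then $w'\ge(Q'/Q)\,w(b,Q)$. Choose $d_1,d_2>0$ such that
$$Q'+d_1\int_1^5y^\alpha dy<Q,\qquad d_2<\min\{1,\ x,\ d_1/(2w')\}.$$
Put $n'=\lfloor d_2n\rfloor$. For $l>n'$, let $a_l=(1-(l/(xn))^{\alpha/2})_+$ and $t_l=a_l/(1-a_l)$, and draw independently
$$h_l\sim\mathcal N(0,s_l),\qquad s_l=n^{-\alpha-1}\big(w't_l+d_1\mathbf 1_{n<l\le5n}\big).$$
Let $u$ be the unit vector proportional to $(g_{n,l})_{l\le n'}$. Set $(h_l)_{l\le n'}=\tau u$, with an independent $\tau\sim\mathcal N(0,C_1v_n)$.

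By (14),
$$w'\int_0^xy^\alpha\big((x/y)^{\alpha/2}-1\big)dy=(A_1-A_2)\,w'x^{\alpha+1}=Q'.$$
Hence the mean of $\sum_{l>n'}h_l^2/\nu_l$ has a limit smaller than $1$, and its variance is $O(1/n)$. The first $n'$ coordinates add $O_{\mathbb P}(v_n)$ to this sum. Moreover, $\|h\|^2=O_{\mathbb P}(v_n+n^{-\alpha})=o_{\mathbb P}(\sqrt{v_n})$. So the prior gives $\Theta_n$ a probability tending to one.

Finally, $\sum_{l>n'}g_{n,l}^2=O(n^{-\alpha})$ and $\sum_{l>n'}h_l^2=O_{\mathbb P}(n^{-\alpha})$. Therefore
$$T_n(\theta^0+h)=T_n(\theta^0)+\|g_n\|\tau+o_{\mathbb P}(\sqrt{v_n}). \tag{16}$$

*The posterior.* Let $z=\sum_{l\le n'}u_lz_l$ and $K=\eta^2\mathrm{Id}+\sum_{l>n'}s_lz_lz_l^T$. Given the inputs and $\tau$, the vector $\mathbf Y-\sum_l\theta_l^0z_l$ has law $\mathcal N(\tau z,K)$. The posterior law of $\tau$ is thus Gaussian, with precision $(C_1v_n)^{-1}+z^TK^{-1}z$.

The smallest singular value of an $n\times4n$ standard Gaussian matrix is below $\sqrt n-t$ with probability at most $e^{-t^2/2}$ [10, Theorem II.13]. So, with probability tending to one, $\sum_{n<l\le5n}z_lz_l^T\succeq(n/2)\mathrm{Id}$, and then
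$$K\succeq n^{-\alpha-1}w'\Big[\frac{n(b_n+d_1/2)}{w'}\,\mathrm{Id}+\sum_{l>n'}t_lz_lz_l^T\Big].$$
Let $\rho=n-\sum_{l>n'}a_l$. By (14),
$$\frac\rho n\to\frac b{w'}+\int_0^{d_2}\big(1-(y/x)^{\alpha/2}\big)dy\ \in\ \Big(0,\ \frac{b+d_1/2}{w'}\Big).$$
Hence, for large $n$, the matrix in brackets dominates $M^{-1}$, where $M$ is defined by (6), and Lemma 3 applies to $M$. The vector $z$ is standard Gaussian and independent of $M$. Lemma 3 and (7) give $z^TMz\to1$ in probability, so that
$$v_n\,z^TK^{-1}z\le Q/Q'+o_{\mathbb P}(1). \tag{17}$$

If $b=\infty$, take instead $n'=n$ and $s_l=0$. The prior still concentrates on $\Theta_n$, and (16) holds. Now $K=\eta^2\mathrm{Id}$ and $v_n\sim\eta^2/n$, so (17) holds too.

*Conclusion.* Let $\ell(y)=\min(y^2,C_2)$, which is bounded and Lipschitz. The maximal risk over $\Theta_n$, divided by $\|g_n\|^2v_n$, is at least the Bayes risk for the loss $\ell((\hat T-T_n)/(\|g_n\|\sqrt{v_n}))$, up to $o(1)$. By (16), we may replace $T_n$ in this loss by $T_n(\theta^0)+\|g_n\|\tau$.

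For a Gaussian posterior, the posterior mean minimizes such a loss (Anderson's lemma, [26, Lemma 8.5]). By (17), the Bayes risk is therefore at least
$$\mathbb E\,\ell\big(G_1/\sqrt{1/C_1+Q/Q'}\big)+o(1),\qquad G_1\sim\mathcal N(0,1).$$
Letting $C_1,C_2\to\infty$ and $Q'\to Q$ proves (15). □

## 3 Multiple functional linear regression model

### 3.1 Estimation of the Sobol indices

Let $\tilde V^k$ and $\hat V^k$ be the estimators of Section 2 with $c=\mathbf 1_{J_k}$. Write $S=(S^1,\dots,S^p)^T$ and $S_+=\sum_kS^k$. For arbitrary input laws, we use
$$\tilde S^k=\frac{\tilde V^k}{\sum_j\tilde V^j+\tilde\eta^2}.$$

**Theorem 6.** *Assume that $\mathbb E\|X^k\|^4<\infty$ for all $k$, that $\mathbb E\varepsilon^4<\infty$ and that $\mathrm{Var}(Y)>0$. Then $\sqrt n(\tilde S-S)\xrightarrow{\mathcal L}\mathcal N_p(0,\Sigma)$, with*
$$\Sigma=\frac{4}{\mathcal I\,\mathrm{Var}(Y)}\big[\mathrm{diag}(S)-(2-S_+)SS^T\big]+\frac{\mathrm{Var}(\varepsilon^2)}{\mathrm{Var}(Y)^2}SS^T.$$
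*If $\mathcal I<\infty$, then $\tilde S$ is asymptotically efficient in Model (1).*

*Proof.* Let $F^k=\langle\beta^k,X^k\rangle$ and $F=\sum_kF^k$. By Theorem 1 and the Delta method, $\tilde S^k$ has influence function
$$\frac{2(F^k-S^kF)\psi_*(\varepsilon)-S^k(\varepsilon^2-\eta^2)}{\mathrm{Var}(Y)}.$$
The $F^k$ are centered, independent of each other and of $\varepsilon$, and have variances $S^k\mathrm{Var}(Y)$. This gives $\Sigma$. Efficiency follows from Proposition 2, since it is preserved by differentiable maps [26, Theorem 25.47]. □

In the Gaussian setting, let $\hat\eta^2$ be the residual sum of squares of the regression of $\mathbf Y$ on $Z$, divided by $n-m$. Set
$$\hat S^k=\frac{\hat V^k}{\hat V+\hat\eta^2}\in[0,1],$$
with $0/0=0$. Let $\bar S^k=V^k/V$, which is the index of the noiseless model. A subscript $0$ indicates evaluation at $\theta^0$.

**Theorem 7.** *In the Gaussian setting of Section 2.3, assume that $\eta=\eta_n\to0$. The case $\eta=0$ is included.*

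1. *Let $\theta\ne0$ be fixed and satisfy (10), with $v_n^*>0$ and $\mathbb B_m^2/v_n^*\to0$. Then*
$$\sqrt{\frac{\hat V}{4\hat v}}\,(\hat S-S)\xrightarrow{\mathcal L}\mathcal N_p\big(0,\ \mathrm{diag}(\bar S)-\bar S\bar S^T\big).$$
2. *Let $\Theta_n$ and $v_n$ be as in Section 2.4, with $0<V_0^k<V_0$. Then*
$$\sup_{\Theta_n}\mathbb E(\hat S^k-S^k)^2\ \sim\ \inf_{\hat T}\sup_{\Theta_n}\mathbb E(\hat T-S^k)^2\ \sim\ \frac{4v_n}{V_0}\,\bar S_0^k(1-\bar S_0^k).$$

*Proof.* Put $c^k=\mathbf 1_{J_k}-S^k$. Then $V_{c^k}=S^k\eta^2$, so on $\Omega_n$
$$\hat S^k-S^k=\frac{\hat V_{c^k}-V_{c^k}-S^k(\hat\eta^2-\eta^2)}{\hat V+\hat\eta^2}.$$
The variable $\hat\eta^2$ is distributed as $(\eta^2+\mathbb B_m)\chi^2_{n-m}/(n-m)$. Since $v_n^*\ge\eta^2/n$ and $\eta\to0$,
$$\|\hat\eta^2-\eta^2\|_{L^2}\le2\mathbb B_m+2\eta^2/\sqrt n=2\mathbb B_m+o(\sqrt{v_n^*}).$$
Furthermore,
$$\sum_{l\le m}c_l^kc_l^j\theta_l^2=V\big(\bar S^k\mathbf 1_{k=j}-\bar S^k\bar S^j\big)+o(1).$$
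Part 1 now follows from (11).

For the upper bound in part 2, the denominator is at least $V_0-o(1)$ on $\Omega_n$, and $|\hat S^k-S^k|\le1$ elsewhere. We conclude by (11) and step b) of the proof of Theorem 5.

For the lower bound, apply (15) to $T_n=S^k$. This functional has bounded second derivatives near $\theta^0$, uniformly in $n$. Its gradient at $\theta^0$ is
$$g_{n,l}=\frac{2\,(\mathbf 1_{J_k}(l)-S_0^k)\,\theta_l^0}{V_0+\eta^2},$$
and $\|g_n\|^2\to4\bar S_0^k(1-\bar S_0^k)/V_0$. □

### 3.2 Comparison with other estimators

Take Gaussian inputs, a fixed Gaussian noise and $\mu=0$. Write $S$ for one index and $q=\eta^2/\mathrm{Var}(Y)$, so that $q\le1-S$. Evaluating the variance of each influence function gives the following asymptotic variances, for a total of $n$ runs.

| Method | Asymptotic variance, times $n$ |
|---|---|
| Efficient pick-freeze [18] | $2(1-S^2)^2$ |
| $U$-statistic [14] | $4S-2S^2$ |
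| Nonparametric bound based on $(X^k,Y)$ [11] | $4S(1-S)^2$ |
| $\tilde S^k$ | $4qS(1-S)-2q^2S^2$ |

The last entry is the smallest, and it is at most $q$ times the second. The first and third methods do not use linearity, so they apply more widely. When $q=0$ and $0<S<1$, the first three variances remain positive, whereas Theorem 7 gives a faster rate.

## 4 Examples

**Brownian inputs.** Let the inputs be $p\ge2$ Brownian motions in $\mathbb L^2([0,1])$, and let $\eta=0$. The merged eigenvalues satisfy $\lambda_l\sim p^2/(\pi l)^2$. A ball of radius $R$ therefore corresponds to $\alpha=2$ and $Q=p^2R^2/\pi^2$, and (13) gives $v_n\sim3Q/(4n^3)$. If $0<S_0^k<1$, the minimax mean squared error for $S^k$ is equivalent to
$$\frac{3p^2R^2\,S_0^k(1-S_0^k)}{\pi^2V_0\,n^3}.$$

The weights matter for this constant. Ordinary least squares on the first $xn$ scores, $x<1$, estimates each coefficient with a worst-case variance equivalent to $Q/(x^2(1-x)n^3)$. Even for the best choice $x=2/3$, this is nine times $v_n$.

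**A smoother slope.** For one Brownian input, $\eta=0$ and $\beta\equiv1$, we have $\theta_l=\sqrt2\,\lambda_l$, so that $\mathbb B_j\asymp j^{-3}$. By Theorem 4, the same estimator $\hat V$ satisfies a central limit theorem at the rate $n^{-2}$.

**Fractional Brownian inputs.** For a common Hurst exponent $H$, the eigenvalues are equivalent to a multiple of $l^{-2H-1}$ [5]. Without noise, the optimal rate over a ball of slopes is $n^{-1-H}$.

## 5 Conclusion

In the linear functional model with known input laws, fourth moments are enough to estimate the Sobol indices efficiently when the noise has finite Fisher information. In the Gaussian case, one formula gives the local minimax risk of the partial variances from zero noise to fixed noise, and it is attained adaptively.

The exact risk is proved only for independent Gaussian inputs, Gaussian or zero noise, and polynomially decaying ellipsoids. For other input laws without noise, we show only that the error is $o_{\mathbb P}(n^{-1/2})$. All the results are asymptotic, and they assume that the input trajectories are observed exactly.
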